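\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\title{\bf Minimax Optimal Distribution-free Independence Testing using Multivariate Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the multivariate ranks defined by measure transportation support a minimax optimal test of independence. Deb and Sen used these ranks to obtain a test that is exactly distribution-free and consistent against each fixed alternative with absolutely continuous marginals. Our test has both properties for arbitrary marginals, and it also has a uniform finite-sample power guarantee. For bounded vectors of dimensions $d_1$ and $d_2$ whose dependence is $s$-H\"older, $s\le1$, with a density ratio bounded above and below, it detects departures from independence of order $(\sqrt{\log\log n}/n)^{2s/(4s+d_1+d_2)}$. This holds whenever $|d_1-d_2|\le\min(4s,2)$, and so in every dimension if $d_1=d_2$. No test that adapts to $s$ has a better rate, whether or not it is distribution-free. The marginals may be discrete or singular. For regular marginals we give versions for every $s>0$. The proofs do not use convergence of the empirical rank map. They combine a deterministic regularity property of optimal assignments with moment bounds for weighted random permutations.
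\end{abstract}

\section{Introduction}

Our subject is the following classical problem.

\smallskip
\noindent\textbf{Testing for independence}: We observe i.i.d.\ pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ from a distribution $\mu$ on $\R^{d_1}\times\R^{d_2}$ with marginals $\mu_X$ and $\mu_Y$, and we wish to test
\[
\mathrm H_0:\mu=\mu_X\otimes\mu_Y\qquad\text{versus}\qquad \mathrm H_1:\mu\ne\mu_X\otimes\mu_Y.
\]
Throughout, $d=d_1+d_2$ and $d_*=\max(d_1,d_2)$.

Building on the ranks of \cite{CGHH,HBCM}, Deb and Sen \cite[Lemma 4.1 and Theorem 4.2]{DS} proved that the distance covariance of the multivariate ranks gives an \emph{exactly distribution-free} test that is \emph{consistent} against all fixed alternatives, provided the marginals are absolutely continuous; see also \cite{SDH}. Shi, Hallin, Drton and Han \cite{SHDH} later showed that such tests have nontrivial power in $n^{-1/2}$-neighborhoods within quadratic mean differentiable families. Pitman efficiency bounds for related rank correlations are in \cite{DBS,SDHH}. These results concern a fixed alternative, or a contiguous sequence in a fixed parametric family. They do not say how many observations suffice to detect every member of a nonparametric class.

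For tests that need not be distribution-free, the answer is known. Over classes of smoothness $s$ the smallest detectable separation is of order $n^{-2s/(4s+d)}$, and it is attained by kernel and $U$-statistic tests \cite{ALMM,BKS,KBW}. The null laws of these statistics depend on the marginals, so their critical values are recomputed by permutation for each data set. This leads to the question: ``Can an exactly distribution-free rank test attain the minimax rate?''

There are two obstacles. First, the relevant alternatives are not contiguous to the null, so asymptotic representations derived under $\mathrm H_0$ do not transfer to them. Second, the ranks cannot simply be replaced by their population versions. The grid spacing $n^{-1/d_*}$ exceeds $n^{-1/2}$ once $d_*\ge3$, and the population quantile map may be discontinuous.

We keep the ranks of \cite{DS} and replace distance covariance by chi-square type statistics at several resolutions. Our contributions are as follows.

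\smallskip
\noindent\textbf{(i) Arbitrary marginals}: The test is exactly distribution-free and consistent against every fixed alternative, without absolute continuity or moments (Theorem~\ref{thm:cons}). It has no tuning parameter, and its cost is dominated by that of the ranks.

\noindent\textbf{(ii) Minimax optimality}: Our main result, Theorem~\ref{thm:main}, bounds the sample size needed against H\"older alternatives with $s\le1$, uniformly over all marginals on the unit cube. The resulting rate is the optimal adaptive one when $|d_1-d_2|\le\min(4s,2)$. To our knowledge, this is the first such result for an exactly distribution-free test of independence between random vectors.

\noindent\textbf{(iii) Higher smoothness}: For marginal densities bounded above and below, Theorem~\ref{thm:high} gives the optimal rate for all $s>0$ with $|d_1-d_2|\le4s$. With the ranks of \cite{DS} this needs a fourth-moment condition on the dependence. With ranks taken along a space-filling curve it does not.

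\noindent\textbf{(iv) Power analysis without contiguity}: Theorem~\ref{thm:oracle} bounds the statistic from below under the alternative, for cells that depend on the marginal samples in an arbitrary way.

\smallskip
Several ingredients have precedents. Contingency tables at several resolutions are used in \cite{HHKBG,Zhang,GM}, and \cite{Zhang} proves a minimax property for binary expansions of two scalar variables at given depths. Our statistic belongs to the family of fourth-order $U$-statistics studied in \cite{ALMM,BKS,KBW}, where the kernel does not depend on the data. The aggregation over resolutions and the lower bounds follow Ingster \cite{Ing}. Other debts are noted where they arise.

The paper is organized as follows. Section~\ref{sec:ranks} describes the ranks and Section~\ref{sec:stat} the statistic. Section~\ref{sec:test} contains the test and the main results, and Section~\ref{sec:disc} discusses what remains open. Proofs are in Appendix~\ref{app:proofs}. They rely on the results on permutation statistics proved in Appendix~\ref{app:perm} and on the known facts stated in Appendix~\ref{app:aux}.

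\section{Multivariate ranks}\label{sec:ranks}

We write $[n]=\{1,\dots,n\}$ and assume $n\ge4$. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d_1,d_2$ and on those of the parameters $s,M,\alpha,\beta$ that occur in the statement at hand.

\subsection{Definitions of ranks and rank cells}

To allow for ties, we shuffle the two marginal samples separately. Let $I$ and $J$ be independent uniform permutations of $[n]$, independent of the data. Define lists $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf y=(y_1,\dots,y_n)$ by $x_{I_t}=X_t$ and $y_{J_t}=Y_t$.

\begin{definition}[Empirical ranks]\label{def:rank}
Let $h_1,\dots,h_n$ be the first $n$ points of the Halton sequence in $[0,1)^{d_1}$. Let $\sigma$ be a permutation minimizing $\sum_i\|x_i-h_{\sigma(i)}\|^2$, chosen by a fixed measurable rule applied to $\mathbf x$. The rank of $x_i$ is $h_{\sigma(i)}$, so the rank of $X_t$ is $h_{\sigma(I_t)}$. The ranks of the $Y_t$ are defined likewise in $[0,1)^{d_2}$.
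\end{definition}

For absolutely continuous marginals the minimizer is a.s.\ unique. The shuffle then has no effect, and these are the ranks of \cite{DS} with the Halton grid.

At \emph{level} $\ell\ge1$, cut the $a$-th coordinate axis of $[0,1)^{d_1}$ into equal half-open intervals, their number being the largest power of the $a$-th prime that does not exceed $2^\ell$. This gives $k_1$ congruent boxes, with sides in $[2^{-\ell},C2^{-\ell}]$ and $c2^{\ell d_1}\le k_1\le2^{\ell d_1}$. A \emph{cell} $A\subset[n]$ consists of the indices $i$ for which the rank of $x_i$ lies in a given box. The $k_2$ cells $B$ of $\mathbf y$ are defined likewise. We put $k=k_1k_2$ and $k_*=\max(k_1,k_2)$, and we use only the levels with $2^{\ell d_*}\le n/2$.

By the definition of the Halton sequence and the Chinese remainder theorem, $h_m$ and $h_{m'}$ lie in the same box if and only if $m\equiv m'\pmod{k_1}$. The two partitions are therefore \emph{balanced}, in the sense that
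\begin{equation}\label{eq:bal}
k_*\le n/2,\qquad |A|\in\{\lfloor n/k_1\rfloor,\lceil n/k_1\rceil\},\qquad |B|\in\{\lfloor n/k_2\rfloor,\lceil n/k_2\rceil\}.
\end{equation}

\subsection{Properties of multivariate ranks}

Given the two lists, the cells are fixed and only the pairing is random. The next proposition (proved in Appendix~\ref{pf:gibbs}) identifies its law.

\begin{prop}\label{prop:gibbs}
(i) If $\mu$ has density $r$ with respect to $\mu_X\otimes\mu_Y$, then for permutations $\mathbf i,\mathbf j$,
\[
\PP(I=\mathbf i,J=\mathbf j\mid\mathbf x,\mathbf y)\ \propto\ \prod_{t=1}^n r(x_{i_t},y_{j_t}).
\]
(ii) Under $\mathrm H_0$, for any marginals, the two rank vectors are independent uniform permutations of their grids.
\end{prop}

The following lemma (proved in Appendix~\ref{pf:diam}) takes the place of convergence of the rank map. It says that observations with nearby ranks are close on average.

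\begin{lemma}\label{lem:diam}
For $R>0$ let $D_A(R)$ be the diameter of $\{x_i:i\in A,\ \|x_i\|\le R\}$, with $D_A(R)=0$ if this set is empty. For every list $\mathbf x$ and every level $\ell$,
\[
\sum_A\frac{|A|}{n}D_A(R)\le CR\,2^{-\ell}.
\]
\end{lemma}

\begin{remark}[Related estimates]
Lemma~\ref{lem:diam} is a discrete form of the fact that the gradient of a Lipschitz convex function has locally bounded variation. A closely related estimate is \cite[Theorem 2.1]{CDM}.
\end{remark}

\section{A rank-based measure of dependence}\label{sec:stat}

\begin{definition}[Rank collision statistic]
For balanced partitions of the two lists, let $N_{AB}=\#\{t:I_t\in A,\ J_t\in B\}$ and
\begin{equation}\label{eq:T}
T=\frac n{n-3}\left[\sum_{A,B}\frac{N_{AB}(N_{AB}-1)}{(|A|-1)(|B|-1)}-\frac n{n-1}\right].
\end{equation}
For the rank cells of level $\ell$ we write $T_{n,\ell}$.
\end{definition}

Thus $T_{n,\ell}$ is a centered, weighted count of the pairs of observations whose $X$-ranks share a box and whose $Y$-ranks share a box. Our quantitative results use the following assumption, with a fixed $M>1$.

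\smallskip
\noindent\textbf{(AP)}: $d\mu=(1+g)\,d(\mu_X\otimes\mu_Y)$, where $1/M\le1+g\le M$.
\smallskip

Let $\|\cdot\|_q$ be the norm of $L^q(\mu_X\otimes\mu_Y)$. Then $\|g\|_1/2$ is the total variation distance between $\mu$ and $\mu_X\otimes\mu_Y$, and $\|g\|_2^2$ is their $\chi^2$-divergence. We identify a function $F$ with the matrix $F_{ij}=F(x_i,y_j)$, and we set $\|F\|_{q,n}^q=n^{-2}\sum_{i,j}|F_{ij}|^q$ and $\|F\|_n=\|F\|_{2,n}$. Let $\Pi$ be the orthogonal projection that replaces a matrix by its mean on each rectangle $A\times B$. The following theorem is proved in Appendix~\ref{pf:oracle}.

\begin{theorem}\label{thm:oracle}
Assume \textbf{(AP)}, and let the two partitions be any measurable functions of $\mathbf x$ and $\mathbf y$ that satisfy \eqref{eq:bal}. Put $\rho=\|g-\Pi g\|_n$. For $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
T\ \ge\ \frac12\|\Pi g\|_n^2-C\left(\frac{k_*}{n}\rho^2+\frac{\rho}{\sqrt n}+\frac{\sqrt k}{n}\right),
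\]
where $C$ depends only on $M$ and $\beta$.
\end{theorem}

\begin{remark}[Data-dependent cells]
The noise term $\sqrt k/n$ has the same order as for cells fixed in advance. No stability of the partitions is assumed, and the table may have far more entries than there are observations.
\end{remark}

\section{Distribution-free independence testing}\label{sec:test}

\subsection{The test and its consistency}

\noindent\textbf{Testing procedure}: Fix $\alpha\in(0,1)$ and let
\[
\alpha_\ell=\frac{\alpha}{\ell(\ell+1)},\qquad c_{n,\ell}=\inf\{u:\PP_{\mathrm H_0}(T_{n,\ell}>u)\le\alpha_\ell\}.
\]
Reject $\mathrm H_0$ if $T_{n,\ell}>c_{n,\ell}$ for some $\ell\ge1$ with $2^{\ell d_*}\le n/2$. By Proposition~\ref{prop:gibbs}, the critical values can be tabulated before any data are seen. The ranks take $O(n^3)$ operations, and each of the $O(\log n)$ tables takes a further $O(n\log n)$.

The first result (proved in Appendix~\ref{pf:cons}) retains the guarantees of \cite{DS} and drops absolute continuity.

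\begin{theorem}\label{thm:cons}
Under $\mathrm H_0$, the joint law of the $T_{n,\ell}$ is the same for all Borel marginals, and the test has level $\alpha$. For every Borel probability measure $\mu\ne\mu_X\otimes\mu_Y$, its power tends to $1$ as $n\to\infty$.
\end{theorem}

\subsection{Uniform power for arbitrary marginals}

For $0<s\le1$ put $p=\min(2,1/s)$. Let $\mathcal A_s(L,\eps)$ be the class of distributions on $[0,1]^d$ that satisfy \textbf{(AP)} with
\[
|g(z)-g(z')|\le L\|z-z'\|^s\quad\text{for all }z,z'\in[0,1]^d,\qquad \|g\|_p\ge\eps.
\]
Nothing further is assumed about the marginals. Since $p\ge1$, the separation condition holds whenever the total variation distance is at least $\eps/2$. Define
\[
\eps_n(s)=\left(\frac{\sqrt{\log\log n}}{n}\right)^{2s/(4s+d)}.
\]
Our main result is proved in Appendix~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Let $0<s\le1$, $\beta\in(0,1)$ and $0<\eps\le L\le M$, and put $\lambda=L/\eps$. The test has power at least $1-\beta$ against every $\mu\in\mathcal A_s(L,\eps)$ as soon as
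\begin{equation}\label{eq:n}
n\ \ge\ C\max\left\{\eps^{-2}\lambda^{d/(2s)}\sqrt{\log\log(16\lambda)},\ \ \lambda^{d_*/s+2-p}\right\}.
\end{equation}
In particular, suppose $L$ is fixed and $|d_1-d_2|\le\min(4s,2)$. Then there is $C'$ such that, for all large $n$, the power is at least $1-\beta$ throughout $\mathcal A_s(L,C'\eps_n(s))$.
\end{theorem}

\begin{remark}[Root-$n$ alternatives]
If $L/\eps$ is bounded, \eqref{eq:n} reduces to $n\ge C\eps^{-2}$, for all $d_1$ and $d_2$. Thus the same test detects $g=\delta_ng_0$, with $g_0\ne0$ fixed and H\"older, whenever $\sqrt n\,\delta_n\to\infty$. This is the local rate of \cite{SHDH}, now with constants that are uniform over the marginals.
\end{remark}

\begin{remark}[Known smoothness]\label{rem:known}
If $s$, $L$ and $\eps$ are known, one may use a single level with its upper $\alpha$-quantile. The proof shows that the iterated logarithm in \eqref{eq:n} can then be omitted, which gives the rate $n^{-2s/(4s+d)}$. The same applies to Theorem~\ref{thm:high} below.
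\end{remark}

\begin{remark}[Other supports]
The ranks are invariant under translation and positive scaling, so any bounded support can replace the cube, and it need not be known. Unbounded data may first be sent into the cube by a fixed injection. Smoothness is then measured in the new coordinates.
\end{remark}

\subsection{Higher smoothness}

For $s>0$, let $\|g\|_{C^s}$ be the usual H\"older norm on $[0,1]^d$. It bounds the derivatives of order at most $m=\lceil s\rceil-1$ and the $(s-m)$-H\"older constants of those of order $m$. Let $\mathcal B_s(\eps)$ be the class of distributions on $[0,1]^d$ that satisfy \textbf{(AP)}, have marginal Lebesgue densities with values in $[1/M,M]$, and have $\|g\|_{C^s}\le M$ and $\|g\|_2\ge\eps$. Up to constants, it contains every distribution with a bounded $C^s$ norm of its density $f$, with $f$ bounded away from zero, and with $\|f-f_X\otimes f_Y\|_{L^2}\ge\eps$.

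We also consider a variant of the test. Let $\iota:[0,1]^{d_1}\to[0,1]$ be the inverse Hilbert curve of Appendix~\ref{app:aux}. Sort $\mathbf x$ by the values $\iota(x_i)$, breaking ties by the index. At level $\ell$, cut the sorted list at fixed positions into $k_1=2^{\ell d_1}$ balanced runs. Do the same for $\mathbf y$, and proceed as before. We call this the test with \emph{curve ranks}. It is exactly distribution-free, by the proof of Proposition~\ref{prop:gibbs}(ii). The next theorem is proved in Appendix~\ref{pf:high}.

\begin{theorem}\label{thm:high}
Let $s>0$, $\beta\in(0,1)$, $0<\eps\le1$ and
\begin{equation}\label{eq:n2}
n\ \ge\ C\max\left\{\eps^{-2-d/(2s)}\sqrt{\log\log(16/\eps)},\ \ \eps^{-d_*/s}\right\}.
\end{equation}
\begin{itemize}
\item[(a)] With the ranks of Definition~\ref{def:rank}, the power is at least $1-\beta$ against every $\mu\in\mathcal B_s(\eps)$ with $\|g\|_4\le M\|g\|_2$.
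\item[(b)] With curve ranks, the power is at least $1-\beta$ against every $\mu\in\mathcal B_s(\eps)$.
\end{itemize}
If $|d_1-d_2|\le4s$, then \eqref{eq:n2} holds with $\eps=C'\eps_n(s)$, for a suitable $C'$ and all large $n$.
\end{theorem}

\subsection{Optimality}

The matching lower bounds apply to all tests. They are of a standard type (see \cite{Ing,ALMM}), and we prove them for our classes in Appendix~\ref{pf:low}.

\begin{prop}\label{prop:low}
Let $\alpha+\beta<1$ and $0<L\le M$.
\begin{itemize}
\item[(a)] If $s\le1$, $\eps\le cL$ and $n\le c\,\eps^{-2}(L/\eps)^{d/(2s)}$, then no level $\alpha$ test has power at least $1-\beta$ throughout $\mathcal A_s(L,\eps)$. With $L=1$, the same holds for $\mathcal B_s(\eps)$ and every $s>0$.
\item[(b)] Let $0<s_0<s_1$. There is $c'>0$ such that, for large $n$, no level $\alpha$ test has power at least $1-\beta$ throughout $\bigcup_{s_0\le s\le s_1}\mathcal B_s(c'\eps_n(s))$. If $s_1\le1$ and $L$ is fixed, the same holds for the classes $\mathcal A_s(L,c'\eps_n(s))$.
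\end{itemize}
If $M$ exceeds a constant depending only on $d$ and $s$ (or $s_1$), both parts remain true under the restriction $\|g\|_4\le M\|g\|_2$.
\end{prop}

\section{Discussion}\label{sec:disc}

When the two dimensions are comparable, exact distribution-freeness costs nothing in the minimax rate for testing independence. Three questions remain.

First, the condition $|d_1-d_2|\le4s$ says exactly that the optimal resolution $n^{-2/(4s+d)}$ is no finer than the grid spacing $n^{-1/d_*}$. Outside the stated ranges of dimensions, \eqref{eq:n} and \eqref{eq:n2} still give uniform polynomial rates. They do not match Proposition~\ref{prop:low}, and we have not determined the best rate for rank tests there. Second, we do not know whether the fourth-moment condition in Theorem~\ref{thm:high}(a) is necessary. It enters because Lemma~\ref{lem:diam} controls the cells only on average. Third, our rates use the lower bound on $1+g$ in \textbf{(AP)}, which the tests of \cite{ALMM,BKS} do not need.

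\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:gibbs}}\label{pf:gibbs}

Given $(I,J)=(\mathbf i,\mathbf j)$, the lists have density $\prod_tr(x_{i_t},y_{j_t})$ with respect to $\mu_X^{\otimes n}\otimes\mu_Y^{\otimes n}$. Bayes' formula gives (i). Under $\mathrm H_0$ we have $r=1$, so $I$ and $J$ are independent and uniform given the lists. Composing them with permutations determined by the lists preserves this property, which gives (ii). \qed

\subsection{Proof of Lemma~\ref{lem:diam}}\label{pf:diam}

We may assume that some $\|x_i\|\le R$. The permutation $\sigma$ maximizes $\sum_i\langle x_i,h_{\sigma(i)}\rangle$. By linear programming duality there are numbers $u_i,v_m$ with $u_i+v_m\ge\langle x_i,h_m\rangle$, with equality when $m=\sigma(i)$. The function
\[
\varphi(z)=\max_{i:\|x_i\|\le R}\big(\langle x_i,z\rangle-u_i\big)
\]
is convex and $R$-Lipschitz on $\R^{d_1}$, and $x_i\in\partial\varphi(h_{\sigma(i)})$ whenever $\|x_i\|\le R$.

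Let $w_1,\dots,w_{d_1}$ be the side lengths of the boxes, let $w=\min_aw_a$, and let $e_a$ be the coordinate vectors. For the center $z$ of a box put
\[
\Delta(z)=\sum_{a=1}^{d_1}\big[\varphi(z+d_1w_ae_a)+\varphi(z-d_1w_ae_a)-2\varphi(z)\big].
\]
Choose $\zeta\in\partial\varphi(z)$ and let $\tilde\varphi(z')=\varphi(z')-\varphi(z)-\langle\zeta,z'-z\rangle\ge0$. Then $\Delta(z)$ is the sum of the values of $\tilde\varphi$ at the points $z\pm d_1w_ae_a$. Hence $\tilde\varphi\le\Delta(z)$ on their convex hull, which contains $z+\prod_a[-w_a,w_a]$.

If $z'$ lies in the box, $x\in\partial\varphi(z')$ and $e$ is a unit vector, it follows that
\[
\Delta(z)\ge\tilde\varphi(z'+we/2)\ge\tilde\varphi(z')+\tfrac w2\langle x-\zeta,e\rangle\ge\tfrac w2\langle x-\zeta,e\rangle.
\]
So the corresponding cell has $D_A(R)\le4\Delta(z)/w$.

Along a line of centers parallel to $e_a$, the $a$-th bracket in $\Delta$ telescopes. What remains is a signed sum of $2d_1$ increments of $\varphi$, each over a distance $d_1w_a$, so it is at most $2d_1^2Rw_a$. There are $k_1w_a$ such lines. Therefore
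\[
\sum_AD_A(R)\le\frac{8d_1^2Rk_1}{w}\sum_aw_a^2\le CRk_12^{-\ell}.
\]
Since $|A|/n\le2/k_1$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{pf:oracle}

As $T$ is bounded below and $|g|\le M$, we may assume $n\ge n_0(M)$. Let $r_{ij}=1+g(x_i,y_j)$. By Sinkhorn's theorem there are $u,v\in\R^n$ such that all row and column means of $\tilde r_{ij}=r_{ij}e^{u_i+v_j}$ equal $1$. We may take $u$ and $v$ to have the same mean. Replacing $r$ by $\tilde r$ does not change the law in Proposition~\ref{prop:gibbs}(i). Cross ratios are unchanged as well, so
\[
M^{-4}\tilde r_{ij'}\tilde r_{i'j}\le\tilde r_{ij}\tilde r_{i'j'}\le M^4\tilde r_{ij'}\tilde r_{i'j}.
\]
Averaging over $i'$ and $j'$ gives $M^{-4}\le\tilde r_{ij}\le M^4$.

We next show that $\tilde g=\tilde r-1$ is close to $g$. Let $\bar g_{i\cdot}$ and $\bar g_{\cdot j}$ be the row and column means of $g$, and put $\delta^2=n^{-1}\sum_i\bar g_{i\cdot}^2+n^{-1}\sum_j\bar g_{\cdot j}^2$. Let $w_{ij}=u_i+v_j$. Because $u$ and $v$ have the same mean, $\|w\|_n^2\ge n^{-1}\sum_i(u_i^2+v_i^2)$. By the mean value theorem, $\tilde r_{ij}-r_{ij}=\theta_{ij}w_{ij}$ with $\theta_{ij}\in[M^{-4},M^4]$. Hence
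\[
M^{-4}\|w\|_n^2\le\frac1{n^2}\sum_{i,j}(\tilde r_{ij}-r_{ij})w_{ij}
=-\frac1n\sum_i\bar g_{i\cdot}u_i-\frac1n\sum_j\bar g_{\cdot j}v_j\le\delta\|w\|_n,
\]
and so $\|\tilde g-g\|_n\le M^8\delta$.

Given $(X_t,Y_t)$, the variables $g(X_t,Y_{t'})$, $t'\ne t$, are independent, centered and bounded by $M$. The same holds for columns, so $\E\delta^2\le2M^2/n$. Thus $\|\tilde g-g\|_n\le C/\sqrt n$ with probability at least $1-\beta/2$.

Now apply Lemma~\ref{lem:mom} to $\tilde r$, conditionally on the lists and with $M^4$ in place of $M$. By Chebyshev's inequality, with probability at least $1-\beta/2$,
\[
T\ge\|\Pi\tilde g\|_n^2-\frac{3k_*}n\|\tilde g-\Pi\tilde g\|_n^2-C\left(\frac{\|\tilde g\|_n}{\sqrt n}+\frac{\sqrt k}n\right).
\]
When $\|\tilde g-g\|_n\le C/\sqrt n$ we have
\[
\|\Pi\tilde g\|_n^2\ge\tfrac34\|\Pi g\|_n^2-\frac Cn,\qquad
\|\tilde g-\Pi\tilde g\|_n^2\le2\rho^2+\frac Cn,\qquad
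\|\tilde g\|_n\le\|\Pi g\|_n+\rho+\frac C{\sqrt n}.
\]
The inequality $C\|\Pi g\|_n/\sqrt n\le\frac14\|\Pi g\|_n^2+C^2/n$ completes the proof. \qed

\subsection{The critical values}

\begin{lemma}\label{lem:crit}
For either kind of ranks and any $\alpha'\in(0,1)$, the upper $\alpha'$-quantile of $T_{n,\ell}$ under $\mathrm H_0$ is at most $C\sqrt{k/\alpha'}/n$. If $s>0$ and $n\ge2^{2s\ell}\sqrt k$, then $c_{n,\ell}\le C\sqrt{k\log(\ell+1)}/n$.
\end{lemma}

\begin{proof}
Bounded values of $n$ can be absorbed into $C$. Under $\mathrm H_0$, Lemma~\ref{lem:mom} gives $\E T=0$ and $\Var T\le Ck/n^2$, which proves the first claim.

For the second, apply Lemma~\ref{lem:tail} with $x=C_1\log(\ell+1)$. Choose $C_1$ so that $x\ge1$ and the exponential term is at most $\alpha_\ell/2$ for all $\ell$. Here $\eta\le C2^{-\ell d}+2^{-4s\ell}$, so the other term is at most $\alpha_\ell/2$ once $\ell$ exceeds a constant. The remaining levels are covered by the first claim.
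\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{pf:cons}

The first assertion follows from Proposition~\ref{prop:gibbs}(ii) and $\sum_\ell\alpha_\ell\le\alpha$.

Suppose $\mu\ne\mu_X\otimes\mu_Y$. Products of bounded Lipschitz functions determine a measure, so there are Lipschitz $f_1,f_2$, bounded by $1$, with $\delta:=\mathrm{Cov}(f_1(X_1),f_2(Y_1))>0$. On each cell of level $\ell$, let $\bar f_1$ be the value of $f_1$ at some observation of norm at most $R$ in that cell, or $0$ if there is none. By Lemma~\ref{lem:diam}, the sample mean of $|f_1-\bar f_1|$ is at most
\[
\frac2n\#\{t:\|X_t\|>R\}+C\,\mathrm{Lip}(f_1)R2^{-\ell}.
\]
Define $\bar f_2$ likewise. Fix $R$ large and then $\ell$ large. By the law of large numbers, the sample covariance of $\bar f_1$ and $\bar f_2$ exceeds $\delta/2$ with probability tending to $1$.

This covariance is at most $\sum_{A,B}\big|N_{AB}/n-|A||B|/n^2\big|$. By the Cauchy--Schwarz inequality, the square of that sum is at most
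\[
\sum_{A,B}\frac{N_{AB}^2}{|A||B|}-1=T_{n,\ell}+O(1/n),
\]
since $\ell$ is fixed. Hence $\PP(T_{n,\ell}>\delta^2/5)\to1$, while $c_{n,\ell}\le O(1/n)$ by Lemma~\ref{lem:crit}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\emph{Step 1: the empirical norm of $g$.} The average of $|g(X_t,Y_{t'})|^p$ over $t\ne t'$ has mean $\|g\|_p^p$. Terms with disjoint indices are independent and $g$ is bounded, so its variance is at most $C\|g\|_p^p/n$. Chebyshev's inequality gives
\begin{equation}\label{eq:lln}
\PP\big(\|g\|_{p,n}^p<\tfrac12\|g\|_p^p\big)\le\frac{C}{n\|g\|_p^p}.
\end{equation}
This bound holds under \textbf{(AP)} for any $p\in[1,2]$. Since $\eps^p\ge\eps^2/M$, condition \eqref{eq:n} implies that $\|g\|_{p,n}\ge\eps/2$ with probability at least $1-\beta/2$.

\emph{Step 2: approximation on the cells.} Let $D_A$ and $D_B$ be the diameters of the sets of observations in the cells $A$ and $B$. On $A\times B$ we have $|g-\Pi g|\le L(D_A+D_B)^s$. By Lemma~\ref{lem:diam}, the mean of $D_A+D_B$ over all $n^2$ entries is at most $C2^{-\ell}$. Also $D_A+D_B\le C$ and $sp\le1$. Jensen's inequality therefore gives, with a constant $C_1\ge1$,
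\[
\|g-\Pi g\|_{p,n}\le C_1L2^{-\ell s},\qquad \rho^2\le CL^22^{-\ell\min(1,2s)}.
\]
Let $\ell$ be the smallest integer with $C_1L2^{-\ell s}\le\eps/4$. Then $\ell\ge1$ and $\lambda^{1/s}\le2^\ell\le C\lambda^{1/s}$, so by \eqref{eq:n} the test uses this level. Moreover,
\[
k\le C\lambda^{d/s},\qquad k_*\le C\lambda^{d_*/s},\qquad\rho^2\le C\eps^2\lambda^{2-p}.
\]
On the event of Step 1, $\|\Pi g\|_n\ge\|\Pi g\|_{p,n}\ge\eps/4$.

\emph{Step 3: conclusion.} Apply Theorem~\ref{thm:oracle} with $\beta/2$. With probability at least $1-\beta$,
\[
\frac{T_{n,\ell}}{\eps^2}\ge\frac1{32}-C\left(\frac{\lambda^{d_*/s+2-p}}n+\sqrt{\frac{\lambda^{2-p}}{n\eps^2}}+\frac{\lambda^{d/(2s)}}{n\eps^2}\right).
\]
Since $2-p\le1\le d/(2s)$, the right side is at least $1/64$ when the constant in \eqref{eq:n} is large. Since $\eps^{-2}\ge\lambda^2/M^2$, condition \eqref{eq:n} also gives $n\ge2^{2s\ell}\sqrt k$. Lemma~\ref{lem:crit} then yields
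\[
c_{n,\ell}\le C\lambda^{d/(2s)}\sqrt{\log\log(16\lambda)}/n<\eps^2/64,
\]
so the test rejects. Using the first claim of Lemma~\ref{lem:crit} instead proves Remark~\ref{rem:known}.

For fixed $L$, the first term in \eqref{eq:n} dominates up to a constant if $d_*/s+2-p\le2+d/(2s)$. This is the condition $|d_1-d_2|\le2sp=\min(4s,2)$. Solving for $\eps$ gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:high}}\label{pf:high}

Put $\gamma=\|g\|_2\ge\eps$. We show that, for any fixed $\theta>0$, there is a level with $2^\ell\le C_\theta\eps^{-1/s}$ at which
\begin{equation}\label{eq:rho}
\E\rho^2\le\theta\gamma^2.
\end{equation}

\emph{Step 1: oscillation of $g$.} The idea that piecewise constant approximation suffices for testing at any smoothness is taken from \cite{APS}. Let $G(z)=\sup\{|g(z')-g(z)|:z'\in[0,1]^d,\ \|z'-z\|\le\delta\}$. Split $[0,1]^d$ into cubes $Q$ of side $1/m$, where $\delta\le1/m$. Let $Q^*$ be the box formed by $Q$ and its neighbors.

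On $Q^*$, the function $g$ is within $Cm^{-s}$ of a Taylor polynomial $P$ of degree less than $s$. Equivalence of norms on these polynomials, after rescaling, gives $\sup_{Q^*}\|\nabla P\|\le Cm\,(|Q^*|^{-1}\int_{Q^*}P^2)^{1/2}$. Hence, on $Q$,
\[
G\le C\delta m\Big(|Q^*|^{-1}\int_{Q^*}g^2\Big)^{1/2}+Cm^{-s}.
\]
The boxes $Q^*$ have bounded overlap, and $\mu_X\otimes\mu_Y$ is comparable to Lebesgue measure. So $\|G\|_2\le C(\delta m\gamma+m^{-s})$. Take $m=\lceil C_\theta\eps^{-1/s}\rceil$ with $C_\theta$ large, and then $\delta=c_\theta\eps^{1/s}$ with $c_\theta$ small. We obtain $\E\|G\|_n^2\le M\|G\|_2^2\le\theta\gamma^2/2$.

\emph{Step 2: wide cells.} Let $\ell$ be the smallest integer with $2^\ell\delta\ge\Lambda$, where $\Lambda\ge2$ is a large constant. By \eqref{eq:n2}, the test uses this level. Call a cell \emph{wide} if its observations have diameter greater than $\delta/2$. Let $\mathcal W$ be the union of the rectangles $A\times B$ in which $A$ or $B$ is wide. Outside $\mathcal W$ we have $|g-\Pi g|\le G$. On any rectangle, subtracting the mean does not increase the sum of squares. Therefore
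\[
\rho^2\le\|G\|_n^2+\|g\mathbf 1_{\mathcal W}\|_n^2.
\]

In case (a), Lemma~\ref{lem:diam} and Markov's inequality give $|\mathcal W|/n^2\le C/\Lambda$. By the Cauchy--Schwarz inequality,
\[
\E\|g\mathbf 1_{\mathcal W}\|_n^2\le(C/\Lambda)^{1/2}(M\|g\|_4^4)^{1/2}\le C\Lambda^{-1/2}\gamma^2.
\]

In case (b), suppose that the cell of $X_t$ is wide. It contains a point $x$ with $\|x-X_t\|>\delta/4$, and then $|\iota(x)-\iota(X_t)|>v$, where $v=c\delta^{d_1}\ge c\Lambda/k_1$. So one of the two open intervals of length $v$ with endpoint $\iota(X_t)$ lies in $[0,1]$ and contains at most $2n/k_1$ of the values $\iota(x_i)$.

Condition on observations $t$ and $t'$, which may coincide. The number of other values in such an interval is binomial, with mean at least $(n-2)v/M\ge c\Lambda n/k_1$. For large $\Lambda$, Chebyshev's inequality shows that the cell of $X_t$ is wide with conditional probability at most $C/\Lambda$. The same holds for the cell of $Y_{t'}$. Thus $\E\|g\mathbf 1_{\mathcal W}\|_n^2\le C\gamma^2/\Lambda$.

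In both cases \eqref{eq:rho} follows by taking $\Lambda$ large in terms of $\theta$.

\emph{Step 3: conclusion.} By \eqref{eq:rho}, \eqref{eq:lln} with $p=2$, and \eqref{eq:n2}, with probability at least $1-\beta/2$ we have $\rho^2\le4\theta\gamma^2/\beta$ and $\|g\|_n^2\ge\gamma^2/2$. For $\theta\le\beta/16$ this gives $\|\Pi g\|_n^2=\|g\|_n^2-\rho^2\ge\gamma^2/4$. By Theorem~\ref{thm:oracle}, with probability at least $1-\beta$,
\[
T_{n,\ell}\ge\gamma^2/8-C\big(\theta\gamma^2+\gamma/\sqrt n+\sqrt k/n\big),
\]
where $C$ does not depend on $\theta$. Fix $\theta$ small, and then take the constant in \eqref{eq:n2} large. Since $k\le C\eps^{-d/s}$, the right side is at least $\gamma^2/16$. Also $n\ge2^{2s\ell}\sqrt k$, so Lemma~\ref{lem:crit} gives $c_{n,\ell}<\eps^2/16$ and the test rejects.

The last assertion holds because $d_*/s\le2+d/(2s)$ is equivalent to $|d_1-d_2|\le4s$. \qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{pf:low}

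Let $\psi$ be a wavelet as in Appendix~\ref{app:aux}, supported in $[0,R]$ with $R$ an integer, and with more than $s$ (or $s_1$) continuous derivatives. For $2^\ell\ge R$, $a>0$ and signs $\xi_{\mathbf m}$, put
\[
g_\xi(z)=a\sum_{\mathbf m}\xi_{\mathbf m}\prod_{i=1}^d\psi(2^\ell z_i-Rm_i),\qquad\mathbf m\in\{0,\dots,\lfloor2^\ell/R\rfloor-1\}^d.
\]
The supports of the summands have disjoint interiors. Hence $\|g_\xi\|_1\ge ca$, $\|g_\xi\|_\infty\le Ca$ and $\|g_\xi\|_{C^s}\le Ca2^{\ell s}$, with constants depending only on $\psi$ and $d$. In particular $\|g_\xi\|_4\le C\|g_\xi\|_2$, which accounts for the last assertion of the proposition. For small $a$, the function $1+g_\xi$ is a density with uniform marginals that satisfies \textbf{(AP)}.

Let $Z_\ell$ be the likelihood ratio of $n$ observations against the uniform distribution, averaged over independent uniform signs. With $\xi'$ an independent copy of $\xi$,
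\[
\E_0Z_\ell^2=\E\Big(1+a^22^{-\ell d}\sum_{\mathbf m}\xi_{\mathbf m}\xi'_{\mathbf m}\Big)^n\le\exp\big(n^2a^42^{-\ell d}/2\big).
\]
For any mixture with likelihood ratio $Z$, the average power of a level $\alpha$ test is at most $\alpha+(\E_0Z^2-1)^{1/2}$.

For (a), take $a=C\eps$ and the largest $\ell$ with $Ca2^{\ell s}\le L$. Then $n^2a^42^{-\ell d}\le Cn^2\eps^4(L/\eps)^{-d/s}$, which can be made as small as we wish by the choice of $c$.

For (b), let $\nu=n/\sqrt{\log\log n}$. There are at least a constant times $\log n$ integers $\ell$ with $2^\ell=\nu^{2/(4s_\ell+d)}$ for some $s_\ell\in[s_0,s_1]$. At such a level take $a=c_1 2^{-\ell s_\ell}=c_1\eps_n(s_\ell)$, with $c_1\le1$ small. Then $\E_0Z_\ell^2\le(\log n)^{1/2}$. Wavelets at different levels are orthogonal, so $\E_0Z_\ell Z_{\ell'}=1$ for $\ell\ne\ell'$. The mean $Z$ of these $Z_\ell$ therefore satisfies $\E_0Z^2\to1$. \qed

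\section{Some results on weighted permutation statistics}\label{app:perm}

In this appendix, $r$ is a deterministic $n\times n$ matrix with entries in $[1/M,M]$ and with all row and column means equal to $1$. We put $g=r-1$. The pair of permutations $(I,J)$ has law proportional to $\prod_tr_{I_tJ_t}$, so the pairs $(I_t,J_t)$ are exchangeable. Constants depend only on $M$, and we assume $n\ge n_0(M)$.

\subsection{Approximate independence}

Related asymptotics for permanents and for this law appear in \cite{McC,HLP}. We need a uniform relative error, which we obtain by a contraction argument of Doeblin type.

\begin{lemma}\label{lem:local}
For $m\le8$,
\[
\PP(I_t=i_t,\ J_t=j_t\text{ for all }t\le m)=n^{-2m}\prod_{t\le m}r_{i_tj_t}\cdot W_m.
\]
Here $W_m=0$ if a row index or a column index is repeated. Otherwise $W_m$ depends only on the sets $\{i_t\}$ and $\{j_t\}$, and $|W_m-1|\le C/n$.
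\end{lemma}

\begin{proof}
For sets $S,S'$ of equal size, let $P(S,S')$ be the permanent of $r$ with the rows $S$ and the columns $S'$ deleted. Summing over the remaining coordinates shows that, for distinct indices, $W_m$ is a constant multiple of $P(\{i_t\},\{j_t\})$.

For $1\le m<n$, let $\Omega_m$ be the largest ratio between two such permanents with $|S|=|S'|=m$ whose deleted sets differ by the exchange of one row or one column. By symmetry it suffices to consider $P(S,D\cup\{j\})$ and $P(S,D\cup\{j'\})$. Expanding the first along column $j'$ and the second along column $j$ gives
\[
\frac{P(S,D\cup\{j\})}{P(S,D\cup\{j'\})}=\frac{\sum_{i\notin S}r_{ij'}v_i}{\sum_{i\notin S}r_{ij}v_i},\qquad v_i=P(S\cup\{i\},D\cup\{j,j'\}).
\]
In particular, $\Omega_m\le M^2$.

Rescale $v$ so that $\min_iv_i=1$. Then $1\le v_i\le\Omega_{m+1}$. Since every column sums to $n$, the denominator is at least $n-mM$, and
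\begin{align*}
\sum_{i\notin S}(r_{ij'}-r_{ij})v_i&\le\sum_{i\in S}(r_{ij}-r_{ij'})+\sum_{i\notin S}(r_{ij'}-1/M)(v_i-1)\\
&\le mM+n(1-1/M)(\Omega_{m+1}-1).
\end{align*}
Let $m_1=\lfloor n/(2M^2)\rfloor$ and $\theta=(1-1/M)/(1-1/(2M))<1$. For $m\le m_1$ we obtain $\Omega_m-1\le2Mm/n+\theta(\Omega_{m+1}-1)$. Iterating, for $m\le8$,
\[
\Omega_m-1\le\frac{2M}n\sum_{t\ge0}\theta^t(m+t)+M^2\theta^{m_1-m}\le\frac Cn.
\]

Any two choices of $(S,S')$ are linked by at most $2m$ exchanges. So $W_m$ is constant on tuples without repetitions, up to a factor $1+O(1/n)$. The weights $n^{-2m}\prod_tr_{i_tj_t}$ form a probability distribution that gives these tuples mass $1-O(1/n)$. The constant is therefore $1+O(1/n)$.
\end{proof}

\subsection{Mean and variance}

Fix balanced partitions of the rows and of the columns. Let $K_{ii'}=n/(|A|-1)$ if $i\ne i'$ lie in the same cell $A$, and $K_{ii'}=0$ otherwise. Define $K'$ likewise for the columns. These matrices are symmetric and nonnegative, with zero diagonals and row means $1$. By \eqref{eq:bal}, $|A|-1\ge n/(3k_1)$, so $K\le3k_1$. Similarly $K'\le3k_2$.

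A \emph{block} is a tuple $b=(i_1,i_2,j_1,j_2)\in[n]^4$ of two rows and two columns. Its \emph{flip} is $b^*=(i_1,i_2,j_2,j_1)$. Two blocks \emph{meet} if they share a row or a column. For $b'=(i_3,i_4,j_3,j_4)$ put
\[
H(b,b')=\tfrac14(K_{i_1i_3}-K_{i_1i_4}-K_{i_2i_3}+K_{i_2i_4})(K'_{j_1j_3}-K'_{j_1j_4}-K'_{j_2j_3}+K'_{j_2j_4}).
\]
This kernel is symmetric and changes sign when either block is flipped. It vanishes if a block has a repeated row or column. We write $\avg$ for the uniform average over blocks. Then
\begin{equation}\label{eq:H}
|H|\le Ck,\qquad\avg_{b'}|H(b,b')|\le4\quad\text{for every }b.
\end{equation}

We first express $T$ through $H$. Put
\[
S=\sum_{t\ne u}K_{I_tI_u}K'_{J_tJ_u}=n^2\sum_{A,B}\frac{N_{AB}(N_{AB}-1)}{(|A|-1)(|B|-1)}.
\]
All row sums of $K$ and $K'$ equal $n$. So the sums of $K_{I_tI_u}K'_{J_tJ_v}$ and of $K_{I_tI_u}K'_{J_vJ_w}$ over distinct indices are $n^3-S$ and $n^4-4n^3+2S$. Write $(n)_m$ for the falling factorial. The mean of $H\big((I_t,I_u,J_t,J_u),(I_v,I_w,J_v,J_w)\big)$ over distinct $t,u,v,w$ is then
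\[
\frac S{(n)_2}-\frac{2(n^3-S)}{(n)_3}+\frac{n^4-4n^3+2S}{(n)_4}=\frac{S-n^3/(n-1)}{n(n-3)}=T.
\]

Now let $N=\lfloor n/2\rfloor$ and $\mathbf b_t=(I_{2t-1},I_{2t},J_{2t-1},J_{2t})$ for $t\le N$. Define
\[
H_{tu}=H(\mathbf b_t,\mathbf b_u)\quad(t\ne u),\qquad H_{tt}=0,\qquad U=\frac1{N(N-1)}\sum_{t,u}H_{tu}.
\]
As in \cite{Hoe}, $T$ is the average of $U$ over all reorderings of the pairs $(I_t,J_t)$. By exchangeability and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E f(T)\le\E f(U)\quad\text{for every convex }f.
\end{equation}

\begin{lemma}\label{lem:mom}
Let $\gamma=\|g\|_n$. Then
\[
\E T\ge\|\Pi g\|_n^2-\frac{3k_*}n\|g-\Pi g\|_n^2-\frac{C\gamma^2}n,\qquad\Var T\le C\left(\frac{\gamma^2}n+\frac k{n^2}\right).
\]
If $g=0$, then $\E T=0$.
\end{lemma}

\begin{proof}
Put $w(b)=r_{i_1j_1}r_{i_2j_2}$ and $\Theta(b)=\frac12(w(b)-w(b^*))$. Then
\begin{equation}\label{eq:theta}
|\Theta|\le C,\qquad\Theta(b)^2\le C\sum_{a,a'\in\{1,2\}}g_{i_aj_{a'}}^2,\qquad\avg\Theta^2\le C\gamma^2.
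\end{equation}
The factor $W_m$ in Lemma~\ref{lem:local} is invariant under flips. So $w(b)$ may be replaced by $\Theta(b)$ in any expectation whose integrand is odd under the flip of $b$. This is what makes the error terms proportional to $\gamma^2$.

Let $F(b,b')=H(b,b')\Theta(b)\Theta(b')$ and $\tau=\avg F$. From $|\Theta(b)\Theta(b')|\le\frac12(\Theta(b)^2+\Theta(b')^2)$, \eqref{eq:H} and \eqref{eq:theta}, we get $\avg|F|\le C\gamma^2$.

\emph{Step 1: the main term.} Since the row and column means of $r$ are $1$, every matrix $V$ satisfies
\[
\avg_b\,w(b)\,\tfrac12(V_{i_1j_1}-V_{i_1j_2}-V_{i_2j_1}+V_{i_2j_2})=n^{-2}\sum_{i,j}g_{ij}V_{ij}.
\]
Applying this in both arguments of $\tau=\avg H(b,b')w(b)w(b')$ gives
\[
\tau=n^{-4}\sum_{i,i',j,j'}K_{ii'}K'_{jj'}g_{ij}g_{i'j'}.
\]
The matrix $K/n$ fixes the vectors that are constant on cells. It acts as $-1/(|A|-1)$ on vectors supported in $A$ with sum zero. The same holds for $K'/n$. So $(K/n)\otimes(K'/n)$ is the identity on the range of $\Pi$ and has norm at most $3k_*/n$ on its orthogonal complement. Hence
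\[
\tau\ge\|\Pi g\|_n^2-\frac{3k_*}n\|g-\Pi g\|_n^2.
\]

\emph{Step 2: coincident indices.} We claim that
\begin{equation}\label{eq:meet}
\avg|F(b,b')|\mathbf 1\{b\text{ meets }b'\}\le C\gamma^2/n.
\end{equation}
By symmetry and \eqref{eq:theta}, it suffices to bound the averages of the terms
\[
g_{i_aj_{a'}}^2\,K_{i_ti_u}\,K'_{j_vj_{v'}}\,\mathbf 1\{i_{t'}=i_{u'}\},\qquad a,a',t,t',v\in\{1,2\},\quad u,u',v'\in\{3,4\}.
\]
Averaging over $j_{v'}$ replaces $K'$ by $1$. Next average $K_{i_ti_u}\mathbf 1\{i_{t'}=i_{u'}\}$ over $i_3$ and $i_4$. If $u\ne u'$, the result is $1/n$. If $u=u'$, it is $K_{i_ti_{t'}}/n$. This vanishes when $t=t'$, and otherwise it averages to $1/n$ over $i_{3-a}$. Each term thus has average at most $\gamma^2/n$, which proves \eqref{eq:meet}.

Lemma~\ref{lem:local} now gives
\[
\E T=\E H_{12}=\avg FW_4=\tau+O(\gamma^2/n).
\]
This proves both claims about the mean.

\emph{Step 3: the variance.} By \eqref{eq:jensen} and exchangeability,
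\[
\Var T\le\Var U\le|\mathrm{Cov}(H_{12},H_{34})|+\frac Cn|\E H_{12}H_{13}|+\frac C{n^2}\E H_{12}^2.
\]
By \eqref{eq:H} and Lemma~\ref{lem:local}, $\E H_{12}^2\le C\avg H^2\le Ck$. Flipping the second and third blocks, and then using the Cauchy--Schwarz inequality and \eqref{eq:H}, gives
\[
|\E H_{12}H_{13}|\le C\avg_b\big(\avg_{b'}|H(b,b')\Theta(b')|\big)^2\le C\avg|H(b,b')|\Theta(b')^2\le C\gamma^2.
\]

Finally, $\E H_{12}H_{34}-\tau^2=\avg F(b_1,b_2)F(b_3,b_4)(W_8-1)$. We split this average into three parts.
\begin{itemize}
\item Tuples in which no two blocks meet contribute $O(\gamma^4/n)$, by Lemma~\ref{lem:local}.
\item Tuples in which $b_1$ meets $b_2$, or $b_3$ meets $b_4$, contribute $O(\gamma^4/n)$, by \eqref{eq:meet}.
\item In the remaining tuples, $b_3$ or $b_4$ meets $b_1$ or $b_2$. For fixed $b_1,b_2$, a fraction $O(1/n)$ of the blocks $b_3$ meets one of them, and $\avg_{b_4}|F(b_3,b_4)|\le C$ for every $b_3$. The same holds with $b_3$ and $b_4$ interchanged. These tuples contribute $O(\gamma^2/n)$.
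\end{itemize}
Since $\gamma\le C$ and $(\E H_{12})^2=\tau^2+O(\gamma^2/n)$, we obtain $|\mathrm{Cov}(H_{12},H_{34})|\le C\gamma^2/n$.
\end{proof}

\subsection{The upper tail under the null}

The reduction to a Rademacher chaos in the next proof follows the treatment of permuted $U$-statistics in \cite{KBW}.

\begin{lemma}\label{lem:tail}
Let $r\equiv1$ and $\eta=1/k+k/n^2$. For all $x\ge1$,
\[
\PP\big(T>C\sqrt{kx}/n\big)\le C\big(e^{-x/2}+x\sqrt\eta\big).
\]
\end{lemma}

\begin{proof}
Let $\mathbf H=(H_{tu})$, and note that $\eta\ge2/n$. From \eqref{eq:H} and Lemma~\ref{lem:local},
\[
\E H_{12}^2\le Ck,\quad\E H_{12}^2H_{13}^2\le Ck^2,\quad\E H_{12}^4\le Ck^3,\quad\E|H_{12}H_{23}H_{34}H_{41}|\le Ck.
\]
For the last bound, estimate one factor by $Ck$ and average the other three in turn. Lemma~\ref{lem:local} also gives $\E H_{12}^2H_{34}^2\le(1+C/n)(\E H_{12}^2)^2$, because the integrand is nonnegative. Counting terms by their number of distinct indices, we get
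\[
\E\|\mathbf H\|_F^2\le CN^2k,\qquad\Var\|\mathbf H\|_F^2\le CN^4k^2\eta,\qquad\E\operatorname{tr}\mathbf H^4\le CN^4k^2\eta.
\]
Since $\|\mathbf H\|_{\rm op}^4\le\operatorname{tr}\mathbf H^4$, outside an event of probability $Cx^2\eta$ we have
\[
\|\mathbf H\|_F\le CN\sqrt k\qquad\text{and}\qquad\|\mathbf H\|_{\rm op}\le N\sqrt{k/x}.
\]

When $r\equiv1$, flipping any set of blocks preserves their joint law. So $U$ has the law of $\xi^\top\mathbf H\xi/(N(N-1))$, where $\xi$ is an independent vector of uniform signs. Let $Z=nU/\sqrt k$. Then $\E Z^2\le C$. The Hanson--Wright inequality, applied conditionally on $\mathbf H$, gives $\PP(Z>C_1\sqrt x)\le2e^{-x}+Cx^2\eta$. By Markov's inequality, \eqref{eq:jensen} and the Cauchy--Schwarz inequality,
\[
\PP\big(nT/\sqrt k>C_1\sqrt x+1\big)\le\E(Z-C_1\sqrt x)_+\le C\big(e^{-x}+x^2\eta\big)^{1/2}.\qedhere
\]
\end{proof}

\section{Auxiliary results}\label{app:aux}

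\begin{lemma}[Sinkhorn \cite{Sin}]
For every square matrix $r$ with positive entries, there are vectors $u,v$ such that all row and column means of $(r_{ij}e^{u_i+v_j})$ equal $1$.
\end{lemma}

\begin{lemma}[Hanson--Wright inequality; see \cite{RV}]
Let $\mathbf H$ be a fixed symmetric matrix with zero diagonal, and let $\xi$ have independent uniform signs as coordinates. There is a universal $C$ such that, for all $x>0$,
\[
\PP\big(|\xi^\top\mathbf H\xi|>C(\sqrt x\,\|\mathbf H\|_F+x\|\mathbf H\|_{\rm op})\big)\le2e^{-x}.
\]
\end{lemma}

\begin{lemma}[Hilbert curve; see \cite{HO}]
For each $m\ge1$, the Hilbert curve has a Borel right inverse $\iota:[0,1]^m\to[0,1]$. It carries Lebesgue measure to Lebesgue measure, and $\|x-x'\|\le C_m|\iota(x)-\iota(x')|^{1/m}$ for all $x,x'$.
\end{lemma}

\begin{lemma}[Daubechies \cite{Dau}]
For each $m\ge1$ there is a compactly supported $\psi\in C^m(\R)$ with $\int\psi=0$ such that the functions $2^{\ell/2}\psi(2^\ell\cdot-j)$, $\ell,j\in\mathbb Z$, are orthonormal in $L^2(\R)$.
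\end{lemma}

\end{document}
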